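# An Asymptotically Sharp Condition for Non-Negative Blind Source Separation by Minimum Aperture Simplicial Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Minimum Aperture Simplicial Cone (MASC) of noiseless non-negative mixtures is the cone of the mixing matrix. The uniqueness theorem of Ouedraogo et al. asserts that this depends on the sources alone. We show that the assertion is false: only locally dominant sources are separated for every mixing matrix. We replace it by a condition on two angles. Normalize the columns of the mixing matrix, and suppose that its rows lie within an angle $\alpha<\pi/2$ of its principal axis. Suppose also that the cone of the sources contains every non-negative vector within an angle $\varphi$ of that axis. We prove unique recovery above an explicit value of $\varphi$, which tends to $\pi/4+\alpha/2$ as the number of sources grows, and we prove that this limit is optimal for every $\alpha\in(0,\pi/2)$. For mixing profiles exponentially close to collinear, we prove a second condition. It gives, for four or more sources, mixtures that MASC separates although every linearly normalized minimum volume criterion fails.

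## I. INTRODUCTION

Non-negative Blind Source Separation (N-BSS) arises in spectrometry, medical imaging and remote sensing. Its noiseless model is

$$X=AS,\qquad A\in\mathbb R_+^{m\times n},\quad S\in\mathbb R_+^{n\times K}, \tag{1}$$

where $m$, $n$ and $K$ count the sensors, sources and samples, and $A$ has known rank $n\ge2$. Both factors must be estimated from $X$, up to scaling and permutation. Non-negativity alone seldom determines them [2], [3], so geometrical methods select a smallest cone around the data. Two measures of size have been used.

The first is the volume, introduced by Craig [4]. It identifies $A$ under the Sufficiently Scattered Condition (SSC) [3], [5], [6]. The main requirement of the SSC is that the cone of the sources contain $\{s\ge0:\mathbf 1^Ts\ge p\|s\|\}$ for $p=\sqrt{n-1}$. For smaller $p$ this requirement is called the $p$-SSC, and it also gives robustness to noise [7]. A volume needs a normalization of the samples, of the sources [8] or of the mixing profiles [9], and the SSC must hold after that normalization. Vu Thanh and Gillis [10] show that normalizing can destroy identifiability. For a different criterion, a regularized autoencoder, Dorrell et al. [11] obtain an exact scattering condition that depends on the mixing matrix.

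The second measure is the aperture of Ouedraogo et al. [1], which is closely related to the determinant criterion of Schachtner et al. [12]. It depends only on the cone. Theorem 5 of [1] states that the cone of $A$ is the unique non-negative MASC of the data if and only if the positive orthant is the unique non-negative MASC of the sources. As shown below, the "if" part is false. To our knowledge, this leaves local dominance, or uniqueness of the factorization itself, as the only valid exact guarantees for the aperture.

This paper replaces that theorem. Our main result, Theorem 1, gives recovery without local dominance, and allows every sample to mix a fixed fraction of all the sources. Theorem 2 shows that its threshold is asymptotically optimal. Theorems 3 and 4 treat nearly collinear profiles, and give recovery in cases that no linear normalization brings within reach of the volume. All the results concern the global minimizer of the aperture, measured in the sensor coordinates.

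Section II sets up the geometry and states the determinant inequality on which the main result rests. Section III gives the recovery conditions, Section IV compares aperture and volume, and Section V concludes.

## II. GEOMETRICAL SETTING

Norms are Euclidean unless indicated, $e_j$ is the $j$-th coordinate vector, and $\mathrm{Span}^+(W)=\{Wu:u\ge0\}$. By rescaling the sources, **we assume that the columns $a_j$ of $A$ have unit norm**. We set $G=A^TA$.

### A. Definitions

**Definition 1: Aperture and recovery.** A matrix $W\in\mathbb R_+^{m\times n}$ of rank $n$ is *admissible* if $\mathrm{Span}^+(X)\subseteq\mathrm{Span}^+(W)$. Its aperture is

$$\mathcal A(W)=\frac{\sqrt{\det(W^TW)}}{\|w_1\|\cdots\|w_n\|}.$$

We say that *MASC recovers $A$* if $\mathcal A(W)>\mathcal A(A)$ for every admissible $W$ with $\mathrm{Span}^+(W)\ne\mathrm{Span}^+(A)$. For $m=n$, this means that the cone of $A$ is the unique solution of problem (20) of [1].

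**Definition 2: Principal axis and sensor angle.** Let $\Lambda$ be the largest eigenvalue of $G$. The *principal axis* $\xi$ is a non-negative unit eigenvector for $\Lambda$, which exists by the Perron–Frobenius theorem. The *sensor angle* $\alpha$ is the largest angle between $\xi$ and a non-zero row of $A$.

**Definition 3: Coverage.** For $0<\varphi<\pi/2$, the sources *cover the angle $\varphi$* if

$$\mathcal K_\varphi:=\{s\ge0:\ \xi^Ts\ge\|s\|\cos\varphi\}\subseteq\mathrm{Span}^+(S).$$

*Remarks:*

- Coverage implies that $S$ has rank $n$, since $\mathcal K_\varphi$ has interior points.
- If $\xi=\mathbf 1/\sqrt n$, coverage is the $p$-SSC with $p=\sqrt n\cos\varphi$.
- Write $f=A\xi$. Then $\|f\|^2=\Lambda$ and $A^Tf=\Lambda\xi$. Since $\|A\|_F^2=n$ and $\Lambda\xi_j=a_j^Tf\le\sqrt\Lambda$, we have

$$\Lambda\ge n\cos^2\alpha,\qquad \|\xi\|_\infty\le\Lambda^{-1/2}. \tag{2}$$

### B. Comparing two apertures

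Let $\mathcal D(S)=\{h:h^TS\ge0\}$ be the dual cone of the sources. If $W\ge0$ has unit columns, then $W^TW-I$ is entrywise non-negative, so

$$\|u\|\le\|Wu\|\quad\text{for all }u\ge0. \tag{3}$$

**Lemma 1:** Let $S$ have rank $n$, and let $W$ be admissible with unit columns. Then $A=WH$ for an invertible matrix $H$ whose rows lie in $\mathcal D(S)$, and

$$\mathcal A(A)=|\det H|\,\mathcal A(W).$$

If $H\ge0$, then $|\det H|\le1$, with equality only for a permutation matrix.

*Proof:* Write $X=WY$ with $Y\ge0$. Since $X$ has rank $n$, the matrices $A$ and $W$ have the same range. Hence $A=WH$ and $HS=Y\ge0$, which gives the first claims. If $H\ge0$, its columns have norm at most 1 by (3), and Hadamard's inequality applies. Equality requires orthonormal non-negative columns. ∎

The last assertion is the monotonicity of the aperture [1, Theorem 3]. Our main tool extends its determinant bound to matrices with negative entries.

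**Lemma 2:** Let $W\in\mathbb R_+^{m\times n}$ have unit columns, and let $Z=U-V$ be an $n\times n$ matrix with $U\ge0$. Suppose that row $i$ of $V$ has norm at most $b_i$, and that row $l$ of $WZ$ has norm at most $r_l$. Then

$$n\,|\det Z|^{2/n}\le\|r+Wb\|^2. \tag{4}$$

*Proof:* See Appendix A.

## III. CONDITIONS FOR UNIQUE N-BSS BY MASC

### A. Necessary condition for recovery of every mixing matrix

The sources are *locally dominant* if each of them is the only active source in some sample.

**Proposition 1:** For a given $S$, MASC recovers every mixing matrix if and only if the sources are locally dominant. Otherwise there is a positive square $A$ that is not even a local minimizer of the aperture.

*Proof:* Under local dominance $\mathcal D(S)=\mathbb R^n_+$, and Lemma 1 applies.

Suppose that source 1 is never active alone. Since $K$ is finite, there is $c>0$ such that $cs_1\le\sum_{j\ge2}s_j$ in every sample. Choose an invertible positive $A$ with unit columns and $cG_{12}>\sum_{j\ge3}G_{2j}$. A small perturbation of $[(e_1+e_2)/\sqrt2,e_2,\dots,e_n]$ will do. For $0<t\le1$, put

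$$w_1=a_1+tc\,a_2,\qquad w_2=a_2,\qquad w_j=a_j-ta_2\quad(j\ge3).$$

Then

$$As=\sum_{j\ne2}s_jw_j+\Big(s_2-tcs_1+t\sum_{j\ge3}s_j\Big)w_2,$$

and all the coefficients are non-negative for every sample $s$. Thus $W$ is admissible for small $t$. Moreover $\det W=\det A$, while the derivative of $\sum_j\ln\|w_j\|$ at $t=0$ is $cG_{12}-\sum_{j\ge3}G_{2j}>0$. ∎

*Example:* Let the samples be the six permutations of $(0,1,3)^T$. Each facet of the orthant carries two independent samples, so the orthant is their unique non-negative MASC [1, Proposition 4]. Take, before normalization,

$$A=\begin{pmatrix}1&1&1\\1&0&0\\0&0&2\end{pmatrix},\qquad W=\begin{pmatrix}4/3&1&0\\1&0&0\\0&0&2\end{pmatrix}.$$

We have $As=s_1w_1+(s_2+s_3-s_1/3)w_2+s_3w_3$, so $W$ is admissible. Yet $\mathcal A(W)=3/5<2/\sqrt{10}=\mathcal A(A)$. This contradicts [1, Theorem 5]. The proof given there uses $A^{-1}W\ge0$, which admissibility does not imply.

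### B. Sufficient condition for a given mixing matrix

By Proposition 1, a guarantee beyond local dominance must involve $A$.

**Theorem 1:** Let $m\ge n\ge2$ and $\alpha<\pi/2$. If the sources cover an angle $\varphi$ such that

$$\cot\varphi<\sqrt{1+\tan^2\alpha-\frac{\ln\Lambda}{\Lambda}}-\sqrt{\tan^2\alpha+\frac1\Lambda}, \tag{5}$$

then MASC recovers $A$.

*Proof:* See Appendix B.

**Corollary 1:** Fix $\alpha_0\in(0,\pi/2)$ and $\varphi\in(\pi/4+\alpha_0/2,\ \pi/2)$. For all sufficiently large $n$ and all $m\ge n$, MASC recovers every $A$ with $\alpha\le\alpha_0$ from any sources that cover $\varphi$.

*Proof:* By (2), $\Lambda\ge n\cos^2\alpha_0$. The right side of (5) therefore converges to $\sec\alpha-\tan\alpha=\cot(\pi/4+\alpha/2)$, uniformly for $\alpha\le\alpha_0$. ∎

**Corollary 2:** Let $\varphi\in(0,\pi/2)$ satisfy (5), and let $k$ be a positive integer with $k\le\cos\varphi/\|\xi\|_\infty$. Suppose that every set of $k$ sources is the active set of some sample, with equal amplitudes. Then MASC recovers $A$.

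*Proof:* Every $s\in\mathcal K_\varphi$ satisfies $\|s\|_\infty\le\xi^Ts/\cos\varphi\le\mathbf 1^Ts/k$. The vertices of $\{s\in[0,1]^n:\mathbf 1^Ts=k\}$ are the indicators of the $k$-element sets. Hence the sources cover $\varphi$. ∎

*Remarks:*

- For $n=20$ and $\alpha=20^\circ$, condition (5) holds with $\varphi=62^\circ$. The limiting threshold is $55^\circ$.
- By (2), Corollary 2 allows every $k\le\sqrt n\cos\alpha\cos\varphi$.
- The samples can be much denser. Fix $\varphi<\varphi'<\pi/2$, triangulate the unit simplex finely, and take as samples the vertices of the cells meeting $\mathcal K_\varphi$. They cover $\varphi$ and lie in $\mathcal K_{\varphi'}$. By (2) and the Cauchy–Schwarz inequality, each has at least $n\cos^2\alpha\cos^2\varphi'$ active sources.

### C. Optimality of the threshold

**Theorem 2:** Fix $\alpha\in(0,\pi/2)$ and $\varphi\in(0,\ \pi/4+\alpha/2)$. There are an integer $q$ and a constant $c>0$ with the following property. For every sufficiently large multiple $n$ of $q$, there exist

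1. a positive $n\times n$ matrix $A$ with principal axis $\mathbf 1/\sqrt n$ and sensor angle $\alpha$,
2. sources that cover $\varphi$, and
3. an admissible $W$ with $\mathcal A(W)\le\exp(-cn)\,\mathcal A(A)$.

*Proof:* See Appendix C.

Thus $\pi/4+\alpha/2$ is the exact asymptotic threshold. For a uniform axis, it corresponds to the $p$-SSC with $p^2=n(1-\sin\alpha)/2$. In particular, the SSC does not suffice for the aperture, however small the fixed angle $\alpha$.

## IV. COMPARISON WITH THE VOLUME CRITERIA

The sources of Theorem 2 satisfy the SSC for large $n$, so a suitably normalized volume can succeed where the aperture fails. We now show that the converse also occurs.

### A. Nearly collinear mixing profiles

The number $n-\Lambda$ is the sum of the squared distances from the columns of $A$ to the line through $f$. Define

$$\mathcal Q=\{h:\ \|Ah\|\ge\|h\|,\ \xi^Th\ge0\}.$$

**Theorem 3:** Let $n\ge3$ and $n-\Lambda\le(2n)^{-(n+4)}$. If $\mathcal D(S)\subseteq\mathcal Q$, then $A$ minimizes the aperture among admissible matrices. If, in addition, the only $h\in\mathcal D(S)$ with $\|Ah\|=\|h\|$ are multiples of coordinate vectors, then MASC recovers $A$.

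*Proof:* See Appendix D.

In the limit $G=\mathbf 1\mathbf 1^T$, the inclusion becomes $\mathbf 1^Th\ge\|h\|$ on $\mathcal D(S)$, the dual form of the SSC. An exponentially small bound on $n-\Lambda$ cannot be avoided, as shown at the end of Appendix C.

### B. Mixtures separated by the aperture and not by the volume

**Definition 4: Linearly normalized volume.** This is either of the criteria

$$\frac{\sqrt{\det(W^TW)}}{\prod_j c^Tw_j}\qquad\text{or}\qquad\sqrt{\det(W^TW)}\,\prod_j(W^\dagger X\omega)_j, \tag{6}$$

where $A^Tc>0$, respectively $S\omega>0$. It is minimized over the admissible $W$ for which all the factors are positive.

The first criterion is the volume under the constraint $c^TW=\mathbf 1^T$. It includes the full additivity model [4]–[6] and the criterion of [9]. The second, with $\omega=\mathbf 1$, is the criterion of [8].

**Theorem 4:** For every $n\ge4$, there are a positive square $A$ and sources $S$ such that:

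1. MASC recovers $A$;
2. $A$ is not a local minimizer of any criterion (6), even if $c$ or $\omega$ is chosen with knowledge of $A$ and $S$;
3. no positive rescaling of the rows of $S$ satisfies the SSC.

*Proof:* See Appendix E.

## V. CONCLUSION

Recovery by MASC depends jointly on the sources and the mixing matrix. For many sources and a fixed sensor angle $\alpha$, the coverage angle needed in the worst case is $\pi/4+\alpha/2$. Neither the aperture nor the family of linearly normalized volumes dominates the other. We have not determined the best finite-size correction in (5). Noise, whitening of the data, and the convergence of the algorithm of [1] to the global minimizer remain to be studied.

## APPENDIX A: PROOF OF LEMMA 2

We construct a positive definite matrix $M$ with $\det M\ge1$ and $\mathrm{tr}(Z^TMZ)\le\|r+Wb\|^2$.

We may delete the zero rows of $W$, and by continuity we may assume $b>0$ and $r>0$. Put

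$$g=Wb>0,\qquad \rho_l=\frac{g_l}{r_l},\qquad \delta_i=\frac{(W^T(r+g))_i}{b_i},$$

$$\Gamma=W^TW,\qquad \Delta=\mathrm{diag}(\delta_i),\qquad T=\Delta-\Gamma.$$

For $v\in\mathbb R^n$, the Cauchy–Schwarz inequality gives $(Wv)_l^2\le g_l\sum_iW_{li}v_i^2/b_i$. Multiply by $1+1/\rho_l=(r_l+g_l)/g_l$, sum over $l$, and subtract $v^T\Gamma v$. This yields

$$v^TTv\ge\sum_l(Wv)_l^2/\rho_l. \tag{7}$$

If $Wv=0$, then $v^TTv=v^T\Delta v$. Together with (7), this shows that $T$ is positive definite. Define

$$M=\Delta(T^2+T)^{-1}\Delta.$$

The diagonal entries of $T$ are $\delta_i-1$, and those of $T+I$ are $\delta_i$. By Hadamard's inequality, both determinants are at most $\det\Delta$. Hence $\det M\ge1$.

For $z,v\in\mathbb R^n$, set

$$\Phi(z,v)=\sum_l\rho_l(Wz)_l^2-2z^T\Gamma v+v^TTv.$$

By (7),

$$\Phi(z,v)\ge\sum_l\big(\rho_l^{1/2}(Wz)_l-\rho_l^{-1/2}(Wv)_l\big)^2\ge0.$$

As a function of $v$, $\Phi$ is minimal at $T^{-1}\Gamma z$. Therefore $\Phi(z,v)\ge d^TTd$, where $d=v-T^{-1}\Gamma z$.

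Let $u=z+v$, so that $u-d=T^{-1}\Delta z$. For every vector $y$,

$$\big(y^T(u-d)\big)^2\le\big(y^T(I+T^{-1})y\big)\big(\|u\|^2+d^TTd\big).$$

Choosing $y=(I+T^{-1})^{-1}(u-d)$ gives

$$z^TMz=(u-d)^T(I+T^{-1})^{-1}(u-d)\le\|u\|^2+\Phi(z,v).$$

If $u\ge0$, then (3) and an expansion of $\|W(z+v)\|^2$ give

$$z^TMz\le\|Wu\|^2+\Phi(z,v)=\sum_l(1+\rho_l)(Wz)_l^2+v^T\Delta v.$$

Apply this to the corresponding columns of $Z$, $U$ and $V$, and add:

$$\mathrm{tr}(Z^TMZ)\le\sum_l(1+\rho_l)r_l^2+\sum_i\delta_ib_i^2=r^T(r+g)+g^T(r+g)=\|r+g\|^2.$$

Finally, the arithmetic–geometric mean inequality and $\det M\ge1$ give $n|\det Z|^{2/n}\le\mathrm{tr}(Z^TMZ)$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Put $\tau=\cot\varphi$ and $\eta=\Lambda^{-1/2}$. Always $\Lambda\ge1$, and (5) excludes $\Lambda=1$, so $0<\eta<1$. Rearranging (5) gives

$$\delta:=1-\eta^2-\tau^2-2\tau\sqrt{\eta^2+\tan^2\alpha}>\frac{\ln\Lambda}{\Lambda}. \tag{8}$$

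Let $W$ be admissible with unit columns, and write $A=WH$ as in Lemma 1. The zero rows of $A$ are zero rows of $W$, and we delete them. Then $f=A\xi>0$, because $\alpha<\pi/2$.

*Step 1: decomposition of $H$.* The cone $\mathcal K_\varphi$ is the intersection of the orthant and a circular cone. Its dual is the closure of $\mathbb R^n_++\mathcal L$, where

$$\mathcal L=\{t\xi-v:\ v\perp\xi,\ \|v\|\le\tau t\}.$$

This sum is closed, since $\mathcal L\cap(-\mathbb R_+^n)=\{0\}$. By coverage, it contains the rows of $H$. Hence

$$H=U+\zeta\xi^T-V,$$

where $U\ge0$, $\zeta\ge0$, $V\xi=0$, and row $i$ of $V$ has norm at most $\tau\zeta_i$.

If $\zeta=0$, then $H\ge0$ and Lemma 1 concludes. Assume $\zeta\ne0$. We show that $|\det H|<1$.

Since $f=WU\xi+W\zeta$, we can write $(W\zeta)_l=\theta_lf_l$ with $0\le\theta_l\le1$. Define

$$\bar\theta=\frac{f^TW\zeta}{\Lambda}=\frac1\Lambda\sum_l\theta_lf_l^2\in(0,1].$$

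*Step 2: shrinking the rank-one term.* Let

$$Z=H-(1-\eta)\zeta\xi^T=(U+\eta\zeta\xi^T)-V.$$

From $f^TWH=f^TA=\Lambda\xi^T$ we get $\xi^TH^{-1}\zeta=\bar\theta$. Thus $\det Z=(1-(1-\eta)\bar\theta)\det H$. By concavity of the logarithm,

$$2\ln|\det H|\le2\ln|\det Z|-2\bar\theta\ln\eta=2\ln|\det Z|+\bar\theta\ln\Lambda. \tag{9}$$

*Step 3: application of Lemma 2.* Let $t_l\le\tan\alpha$ be the tangent of the angle between row $l$ of $A$ and $\xi$. Row $l$ of $WZ=A-(1-\eta)W\zeta\xi^T$ has norm

$$r_l=f_l\sqrt{(1-(1-\eta)\theta_l)^2+t_l^2}.$$

With $b=\tau\zeta$, we have $(r+Wb)_l^2=f_l^2F_l(\theta_l)$, where

$$F_l(\theta)=\Big(\sqrt{(1-(1-\eta)\theta)^2+t_l^2}+\tau\theta\Big)^2.$$

On $[0,1]$, $F_l$ is the square of a non-negative convex function, so it is convex. Moreover $F_l(0)=1+t_l^2$ and

$$F_l(1)-F_l(0)=\eta^2+\tau^2+2\tau\sqrt{\eta^2+t_l^2}-1\le-\delta.$$

Therefore $F_l(\theta_l)\le1+t_l^2-\delta\theta_l$. Since $\sum_lf_l^2(1+t_l^2)=\|A\|_F^2=n$, Lemma 2 gives

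$$n+2\ln|\det Z|\le n|\det Z|^{2/n}\le n-\delta\Lambda\bar\theta.$$

Combining this with (8) and (9), we obtain

$$2\ln|\det H|\le-\bar\theta\,(\delta\Lambda-\ln\Lambda)<0.$$

Hence $\mathcal A(W)>\mathcal A(A)$. ∎

## APPENDIX C: PROOF OF THEOREM 2

The hypothesis says that $\tau=\cot\varphi>(1-\sin\alpha)/\cos\alpha$. Choose $\nu\in(0,\sin\alpha)$ close to $\sin\alpha$, and then $q$ large, so that $\kappa=\sqrt{q-1}\cos\alpha$ satisfies

$$(1-\nu)\sqrt{q-1}\le\tau(\kappa-1). \tag{10}$$

In particular $\kappa>1>\nu$.

Divide the $n$ indices into $q$ equal groups. Let $\Pi$ be the orthogonal projector that averages within each group, and let $E=\mathbf 1\mathbf 1^T/n$. Define $\sigma>0$ by

$$\sigma^2=(\sin^2\alpha-\nu^2)\,\frac{q-1}{n-q},$$

and take $n$ large enough that $\sigma\le\nu$. Set

$$W=\sigma I+(1-\sigma)\Pi,\qquad H=I+(\kappa-1)E-(1-\nu)(\Pi-E),$$

$$A=WH=\sigma I+(\nu-\sigma)\Pi+(\kappa-\nu)E.$$

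Then $W\ge0$ and $A>0$. On the ranges of $E$, $\Pi-E$ and $I-\Pi$, the eigenvalues of $W$ are $1,1,\sigma$, those of $H$ are $\kappa,\nu,1$, and those of $A$ are $\kappa,\nu,\sigma$. By symmetry,

$$n\|a_j\|^2=\kappa^2+\nu^2(q-1)+\sigma^2(n-q)=q-1,\qquad n\|w_j\|^2\ge q.$$

Normalizing $A$ thus multiplies it by a scalar, which changes no angle or aperture. Its principal axis is $\xi=\mathbf 1/\sqrt n$. Each row makes with $\xi$ an angle of cosine $\kappa/\sqrt{q-1}=\cos\alpha$.

Each row of $H-I$ has component $(\kappa-1)/\sqrt n$ along $\xi$, and an orthogonal component of norm $(1-\nu)\sqrt{(q-1)/n}$. By (10), it belongs to the cone $\mathcal L$ of Appendix B. Hence the polyhedral cone $\{s\ge0:Hs\ge0\}$ contains $\mathcal K_\varphi$.

Let the columns of $S$ generate this polyhedral cone. The sources then cover $\varphi$, the matrix $W$ is admissible, and

$$\frac{\mathcal A(A)}{\mathcal A(W)}=\det H\prod_j\frac{\|w_j\|}{\|a_j\|}\ge\kappa\nu^{q-1}\Big(\frac q{q-1}\Big)^{n/2}. \tag{11}$$

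The right side grows exponentially with $n$. ∎

*Remark:* Fix $\varphi<\pi/4$ and a large $q$, and take $\alpha=\exp(-c'n)$ and $\nu=\frac12\sin\alpha$. The construction remains valid for large $n$, and the right side of (11) diverges if $c'>0$ is small. After normalization, $n-\Lambda=n\sin^2\alpha$, so $\mathcal Q$ is a convex elliptic cone for large $n$. It contains the orthant by (3), and it contains $\mathcal L$ once $\Lambda\sin^2\varphi\ge1$. Thus $\mathcal D(S)\subseteq\mathcal Q$, and the conclusion of Theorem 3 fails although $n-\Lambda\le n\exp(-2c'n)$.

## APPENDIX D: PROOF OF THEOREM 3

We adapt the argument by Hadamard's and the arithmetic–geometric mean inequalities used for the volume in [5], [9]. The deficit in Hadamard's inequality absorbs the effect of the Euclidean normalization.

Put $\varepsilon=n-\Lambda$ and $A_0=A-f\xi^T$. Then $f^TA_0=0$ and $\|A_0\|_F^2=\varepsilon$. For $h\in\mathcal Q$, it follows that

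$$(1-\varepsilon)\|h\|^2\le\Lambda(\xi^Th)^2. \tag{12}$$

Thus $\mathcal Q$ contains no line, and $S$ has rank $n$. Let $A=WH$ be as in Lemma 1, denote the rows of $H$ by $h_i^T$, and suppose that $|\det H|\ge1$.

*Step 1: the columns of $W$ are nearly collinear.* Since $H\xi\ge0$, (3) gives $\|H\xi\|^2\le\Lambda$. By (12),

$$\|H\|_F^2\le\frac{n^2}{1-\varepsilon}\le2n(n-1).$$

The product of the $n-1$ largest squared singular values of $H$ is therefore at most $(2n)^{n-1}$. As $|\det H|\ge1$, the squared spectral norm of $H^{-1}$ is at most $(2n)^{n-1}$.

The columns of $A_0H^{-1}$ are the components of the $w_j$ orthogonal to $f$. Their squared norms are at most $\varepsilon(2n)^{n-1}\le(2n)^{-5}$. Consequently

$$\sin^2\angle(w_i,w_k)\le4(2n)^{-5}\quad\text{for all }i,k. \tag{13}$$

*Step 2: a bound on each row.* Put $P=HH^T$ and

$$p_i=P_{ii}\le2n^2,\qquad C_{ik}=\frac{P_{ik}}{\sqrt{p_ip_k}},\qquad c_i=\sum_{k\ne i}C_{ik}^2\le n,\qquad g_i=w_i^TAh_i.$$

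We have $\sum_ig_i=\|WH\|_F^2=n$ and $Ah_i=\sum_kP_{ik}w_k$. By (13) and the Cauchy–Schwarz inequality, the component of $Ah_i$ orthogonal to $w_i$ has squared norm at most

$$4n(2n)^{-5}\sum_{k\ne i}P_{ik}^2\le\frac{p_ic_i}{4n^2}.$$

Since $\|Ah_i\|^2\ge p_i$, we obtain

$$g_i^2\ge p_i\Big(1-\frac{c_i}{4n^2}\Big)\ge p_i\exp\Big(-\frac{c_i}{2n^2}\Big). \tag{14}$$

Also $g_i=(w_i^Tf)(\xi^Th_i)+w_i^TA_0h_i\ge-\sqrt{\varepsilon p_i}$, whereas (14) gives $g_i^2\ge p_i/2$. Hence $g_i>0$.

*Step 3: the determinant.* The eigenvalues of $C$ lie in $(0,n]$ and sum to $n$. On that interval, $\ln\lambda\le\lambda-1-(\lambda-1)^2/(2n)$. Thus $\ln\det C\le-\sum_ic_i/(2n)$, and (14) yields

$$0\le2\ln|\det H|=\sum_i\ln p_i+\ln\det C\le2\sum_i\ln g_i-\Big(\frac1{2n}-\frac1{2n^2}\Big)\sum_ic_i\le0.$$

The last inequality uses $\sum_ig_i=n$. So $|\det H|=1$, which proves that $A$ is a minimizer.

Equality also forces $c_i=0$ and $g_i=1$. Then $Ah_i=p_iw_i$ and $p_i=g_i=1$, so $\|Ah_i\|=\|h_i\|=1$. Under the additional hypothesis, each $h_i$ is $\pm e_j$ for some $j$. The minus sign is impossible, because $e_j\in\mathcal Q$ and $\mathcal Q$ contains no line. Hence $H$ is a permutation matrix. ∎

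## APPENDIX E: PROOF OF THEOREM 4

*Construction.* Choose a positive invertible $A$ with unit columns such that $n-\Lambda\le(2n)^{-(n+4)}$ and

$$G_{13}G_{24}\ne G_{14}G_{23}. \tag{15}$$

It suffices to normalize a generic matrix close to $\mathbf 1\mathbf 1^T$. Indeed, equality in (15) is a non-trivial polynomial condition that is unaffected by column scaling.

The matrix $G-I$ has one positive and $n-1$ negative eigenvalues. Thus $\mathcal Q$ is a convex elliptic cone containing the orthant, and $\|Ah\|>\|h\|$ in its interior. Take a dense sequence in that interior. Let $\mathcal D_N$ be the cone generated by its first $N$ terms and by $e_1,\dots,e_n$. Let the columns of $S_N$ generate the dual of $\mathcal D_N$. Then $S_N\ge0$ and $\mathcal D(S_N)=\mathcal D_N\subseteq\mathcal Q$.

Every vector of $\mathcal D_N$ is either interior to $\mathcal Q$ or non-negative. Since $G>0$, a non-negative $h$ with two non-zero entries has $\|Ah\|>\|h\|$. Theorem 3 therefore gives assertion 1 for every $S_N$.

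*Choice of $N$.* For $d>0$, write $d^{(i)}=d-d_ie_i$. We claim that, for some $N$,

$$\text{no }d>0\text{ has both }d^{(1)}\text{ and }d^{(2)}\text{ in }\mathrm{Span}^+(S_N). \tag{16}$$

The cones $\mathrm{Span}^+(S_N)$ decrease to the dual cone $\mathcal Q^*$. The boundary of $\mathcal Q$ is smooth at $e_i$, with inward normal $(G-I)e_i$. Hence every $s\in\mathcal Q^*$ with $s_i=0$ is a non-negative multiple of $(G-I)e_i$.

If (16) failed for every $N$, we could normalize the corresponding $d^{(1)}$ and $d^{(2)}$ and pass to a subsequence along which both converge. The ratio $d_3/d_4$ would tend both to $G_{13}/G_{14}$ and to $G_{23}/G_{24}$, contrary to (15). Fix $S=S_N$ satisfying (16).

*Failure of the SSC.* If $\mathrm{diag}(d)^{-1}S$ satisfied the SSC, its cone would contain every $\mathbf 1-e_i$. This contradicts (16), and proves assertion 3.

*Failure of the volume.* The following computation is a conic form of Klee's facet-centroid condition [13]. Set $d_j=1/(c^Ta_j)$ for the first criterion in (6), and $d=S\omega$ for the second. By (16) and separation, there are $i\in\{1,2\}$ and $y\in\mathcal D(S)$ with $y^Td^{(i)}<0$. Let

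$$W_t=A(I+te_iy^T)^{-1}.$$

For small $t>0$, this matrix is admissible, because $A>0$ and $(I+te_iy^T)S\ge0$. Its columns are $a_j-ty_ja_i+O(t^2)$, and $|\det W_t|=|\det A|/(1+ty_i)$. For either criterion, the logarithmic derivative at $t=0$ is

$$-y_i+\frac{y^Td}{d_i}=\frac{y^Td^{(i)}}{d_i}<0.$$

This proves assertion 2. ∎
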